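# Integrative extremum weights and the minimal signal for exact group selection under an arbitrary design

Claude

*Autonomous unpublished manuscript*

## Highlights

- For every fixed design with Gaussian errors, one explicit functional gives the minimal signal for exact selection with sup-norm estimation, up to absolute constants and a doubling of the sparsity.
- The bound is attained, in exponential time, by minimizing an integrative extremum weight under a new loss.
- On some designs, least squares with any common coordinatewise penalty needs a polynomially larger signal.

**Keywords:** Beta-min condition; Group selection; Integrative weights; Minimax theory; Variance inflation factor; Varying-coefficient regression

## Abstract

How large must the extremum of each active effect be before the active markers can be identified? We study this question for grouped linear regression with Gaussian errors of known covariance, at most $s$ active groups of size $J$, and an arbitrary fixed design. We define a functional $\Psi$ of the design from an oracle estimation error and a count of competing models. The smallest signal allowing exact selection, with sup-norm estimation to the same accuracy, lies between $\Psi(s)/4$ and $8\Psi(2s)$. For selection alone, the lower bound loses at most a factor of order $\log\log(16s)+\sqrt{\log J}$. The upper bound is attained by an exponential-time procedure that minimizes an integrative weight. Least squares with a common coordinatewise penalty, monotone or not, can need a signal of order $s^{1/4}$ where order $\sqrt{\log s}$ suffices. For Gaussian random designs, we obtain a sample size bound that involves variance inflation factors and no eigenvalue.

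## 1. Introduction

Pan and Zhao (2016) select markers whose time-varying effects have a large extremum. They weight the group lasso penalty by a decreasing function of the largest spline coefficient. Their weight is *integrative*: it is evaluated at the unknown parameter and not at a first-stage estimate. They argue that this weakens the conditions for consistency and sparsistency. This raises the question of what the weakest conditions are. Given the design actually observed, how large must the extrema be for any method to succeed?

Sharp answers are available for orthogonal and independent Gaussian designs (Butucea et al., 2018; Ndaoud and Tsybakov, 2020). For correlated Gaussian designs, Wainwright (2009) gave necessary and sufficient conditions that do not match in general. Gao and Aragam (2025) obtained optimal sample sizes for the worst member of a class of covariance matrices. Gao, Tai and Aragam (2023) improved on best subset selection by exploiting the lower bound on the active coefficients, and proved minimax optimality over classes of structural equation models. These upper bounds for correlated designs use a minimal eigenvalue or a variant of one. Jin et al. (2014) found design-specific Hamming error exponents, for sparse Gram matrices and random supports.

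We give finite-sample upper and lower bounds for each individual design, uniformly over supports, without any condition on the correlations. Two obstacles determine the answer. One is the sup-norm error of least squares when the support is known. The other is the number of larger models that lie close to a given model. Each is an obstacle by a classical argument. Our main result is that, up to absolute constants and a doubling of the sparsity, there is no further obstacle.

The procedure that achieves this keeps the weight of Pan and Zhao (2016) but replaces the sum of squared errors. We show that no common coordinatewise penalty would suffice with the original loss. Minimizing a criterion over a confidence set is familiar from the Dantzig selector (Candès and Tao, 2007) and from multiscale methods (Frick et al., 2014). Comparisons of two models on the union of their supports appear in Misra et al. (2020) and Gao, Tai and Aragam (2023). Local counting goes back to Le Cam (1973). The new ingredient is a norm between the sup-norm and the prediction norm, tuned separately for each competing model.

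Section 2 defines the problem and the functional, and Section 3 describes the procedure. Section 4 states the optimality results. Section 5 treats penalized least squares, and Section 6 gives applications to random designs and graphical models. All proofs are in Appendix A.

## 2. Signal strength based on extremum

Consider
$$
y=\mathbb X\theta+z,\qquad z\sim N(0,I),\qquad \theta=(\theta_1,\dots,\theta_P),\quad \theta_p\in\mathbb R^J, \tag{1}
$$
where $\mathbb X$ is any fixed matrix. The varying-coefficient model $Y=X\Theta B+E$ of Pan and Zhao (2016) has this form with $\mathbb X=X\otimes B'$, where $B$ holds the spline basis at the observation times. An intercept can be projected out, and a known error covariance can be removed by whitening.

Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. The letters $c,C$ denote positive absolute constants. Put
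$$
S(\theta)=\{p:\theta_p\ne0\},\qquad m(\theta)=\min_{p\in S(\theta)}\|\theta_p\|_\infty,\qquad m(0)=\infty .
$$
For $1\le s\le P$, let $\Theta(s,a)=\{\theta:|S(\theta)|\le s,\ m(\theta)\ge a\}$. We study two thresholds, allowing randomized estimators in both.

- $a_{\rm sel}(s)$ is the infimum of the $a$ for which some estimator satisfies $S(\hat\theta)=S(\theta)$ with probability at least $0.9$, for every $\theta\in\Theta(s,a)$.
- $a^*(s)$ is defined in the same way, with the additional requirement $\|\hat\theta-\theta\|_\infty\le a$.

The second threshold asks for sparsistency and consistency together. Clearly $a_{\rm sel}(s)\le a^*(s)$.

For a set $U$ of markers, let $\mathbb X_U$ consist of their columns. Suppose that $\mathbb X_U$ has full column rank whenever $|U|\le k$. Let $\hat\theta^U$ be the least squares estimator on $U$, and let
$$
\xi^U=(\mathbb X_U'\mathbb X_U)^{-1}\mathbb X_U'z .
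$$
Both are extended by zeros outside $U$. If $S(\theta)\subseteq U$, then $\hat\theta^U-\theta=\xi^U$. The *oracle error* is
$$
\gamma(k)=\max_{|U|\le k}E\|\xi^U\|_\infty .
$$
We write $\omega(k)$ for the largest standard deviation of an entry of $\xi^U$, over $|U|\le k$.

For $S\subseteq U$, define
$$
d(S,U)=\min\{\|\mathbb Xv\|:\ S(v)\subseteq U,\ \|v_p\|_\infty\ge1\text{ for all }p\in U\setminus S\}. \tag{2}
$$
This is the smallest change in the mean that activates every marker of $U\setminus S$ at level one, when the effects in $S$ may adjust freely. It vanishes only for $U=S$. The *competition index* is
$$
\psi(k)=\max_{|S|\le k}\ \sup_{r>0}\ \frac1r\sqrt{\log\#\{U\supseteq S:\ |U|\le k,\ d(S,U)\le r\}} . \tag{3}
$$
Finally, set
$$
\Psi(k)=\gamma(k)+\psi(k).
$$
If some $\mathbb X_U$ with $|U|\le k$ is rank deficient, set $\Psi(k)=\infty$.

## 3. Estimating procedure

Assume in this section that $\Psi(2s)<\infty$. Otherwise, splitting a large multiple of a null vector gives two parameters with different supports and the same mean, so $a_{\rm sel}(s)=\infty$.

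### 3.1. A loss tuned to each competing model

For $v$ supported in $U$ and $r>0$, define
$$
\|v\|_{U,r}=\min_{S(h)\subseteq U}\Big\{\|v-h\|_\infty+\frac{\|\mathbb Xh\|}{r}\Big\},
$$
and put $\|v\|_{U,0}=\|v\|_\infty$. This norm is a $K$-functional in the sense of interpolation theory. It is nonincreasing in $r$, and
$$
\|v\|_{U,r}\le\min\{\|v\|_\infty,\ \|\mathbb Xv\|/r\}. \tag{4}
$$
The loss of a candidate $b$ with $|S(b)|\le s$ is
$$
L(b)=\max_{U\supseteq S(b),\ |U|\le2s}\ \|\hat\theta^U-b\|_{U,\,d(S(b),U)} .
$$
Nearby models are thus checked in a norm close to the sup-norm. Distant models, which may be very numerous, are checked in a weaker norm. The weaker norm still separates supports.

**Lemma 3.1.** *Let $b$ and $b'$ have at most $s$ active groups each, with $L(b)\le t$ and $L(b')\le t$. If $S(b)=S(b')$, then $\|b-b'\|_\infty\le2t$. Otherwise $\min\{m(b),m(b')\}\le2t$.*

### 3.2. The integrative selector

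Let $w(b_p)=\exp(-\|b_p\|_\infty/\sigma)$ be the weight of Pan and Zhao (2016). The *integrative selector* is
$$
\hat\theta\in\arg\min\Big\{\max_{p\in S(b)}w(b_p):\ |S(b)|\le s,\ L(b)\le t\Big\}. \tag{5}
$$
An empty maximum is zero, and we set $\hat\theta=0$ if nothing is feasible. Problem (5) amounts to maximizing $m(b)$, so the scale $\sigma$ plays no role. The optimum is attained, because for each $\epsilon>0$ the feasible vectors with a given support and $m(b)\ge\epsilon$ form a compact set.

**Remark 3.1.** Once the support and the location and sign of each extremum are fixed, (5) is a second-order cone program. Enumerating these choices takes exponential time, as does best subset selection. We make no claim of computational efficiency.

## 4. Finite-sample properties

**Theorem 4.1.** *In model (1), for every design and all $P,J,s$,*
$$
\tfrac14\,\Psi(s)\ \le\ a^*(s)\ \le\ 8\,\Psi(2s). \tag{6}
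$$
*More precisely, suppose that $\Psi(2s)<\infty$, $u\ge0$ and*
$$
t\ge\gamma(2s)+4\psi(2s)+u\,\omega(2s).
$$
*If $|S(\theta)|\le s$ and $m(\theta)>2t$, then with probability at least $1-0.01e^{-u^2/2}$ the selector (5) satisfies $S(\hat\theta)=S(\theta)$ and $\|\hat\theta-\theta\|_\infty\le2t$.*

The level $t$ can be computed from $\mathbb X$ and $s$, so the signal strength need not be known. By (6), if any method succeeds at sparsity $2s$ and signal $a$, then the selector succeeds at sparsity $s$ and any signal above $32a$.

The usual eigenvalue condition is a special case. Suppose that $\|\mathbb Xv\|^2\ge\lambda\|v\|^2$ whenever $|S(v)|\le k$. Then $d(S,U)^2\ge\lambda|U\setminus S|$, so the count in (3) is at most $(1+P)^{r^2/\lambda}$. Hence
$$
\Psi(k)\le\lambda^{-1/2}\Big\{\sqrt{2\log(2kJ)}+\sqrt{\log(1+P)}\Big\}. \tag{7}
$$
For the design of Section 5, the right side of (7) is too large by a factor of order $\sqrt s$.

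Dropping the estimation requirement changes the threshold very little.

**Theorem 4.2.** *In model (1), for every design,*
$$
\frac{c\,\Psi(s)}{\log\log(16s)+\sqrt{\log J}}\ \le\ a_{\rm sel}(s)\ \le\ 8\,\Psi(2s).
$$

**Remark 4.1.** The two sparsity levels in (6) cannot be made equal. Take $P=2$ and $J=s=1$. Two identical nonzero columns give $a^*(1)=\infty$ and $\Psi(1)<\infty$. For the columns $(1,0)'$ and $(K,1)'$, thresholding $y_2$ and then $y_1$ shows that $a^*(1)\le C$, whereas $\Psi(2)\ge cK$.

A different functional avoids the doubling at a logarithmic cost. Let $\Theta_S=\{\theta:S(\theta)=S,\ m(\theta)\ge1\}$, and define
$$
\phi(s)=\sup_{x,\ r>0}\ \frac1r\sqrt{\log\#\{S:\ |S|\le s,\ \operatorname{dist}(x,\mathbb X\Theta_S)\le r\}},
$$
where empty counts are ignored.

**Theorem 4.3.** *In model (1), for every design,*
$$
\tfrac12\,\phi(s)\ \le\ a_{\rm sel}(s)\ \le\ C\,\phi(s)\sqrt{\log\{4sJ\log(1+P)\}} .
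$$

The proof reduces selection to a choice among convex hypotheses. Combining pairwise tests, as in Goldenshluger et al. (2015), costs the logarithm of the number of hypotheses in signal-to-noise ratio. We follow the decay of the posterior entropy, which costs only the iterated logarithm relative to $\phi(s)^2$. The resulting rule comes from a minimax theorem and is not (5).

## 5. Comparison with penalized least squares

Take $J=1$, and consider the global minimizers of
$$
\tfrac12\|y-\mathbb Xb\|^2+\sum_{p=1}^P\rho(b_p), \tag{8}
$$
where $\rho:\mathbb R\to(-\infty,\infty]$ is arbitrary. It may depend on the design, the sparsity and the signal level, but not on $y$. This covers the lasso, SCAD, MCP, the $\ell_0$ penalty with or without a minimum-signal constraint, and the integrative penalty $\lambda|b|e^{-|b|/\sigma}$.

**Theorem 5.1.** *For every sufficiently large integer $M$, there is a design with $P=2M+2$ columns, each of norm $1-O(1/M)$, such that the following hold for $s=2M$.*

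1. *$a^*(s)\le C\sqrt{\log s}$.*
2. *For every $\rho$ and every rule for choosing a minimizer of (8), there is a $\theta\in\Theta(s,M^{1/4}/100)$ whose support is recovered with probability less than $0.9$. Nonexistence of a minimizer counts as failure.*

The columns of this design satisfy one approximate linear relation, as proportions do. The smallest eigenvalue is of order $1/s$, but all variance inflation factors are bounded. Since (8) separates over orthogonal blocks, the failure persists when further columns orthogonal to these are appended.

## 6. Application to random designs

Let $\mathbb X=X\otimes B'$, where the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of the errors. Ordinary regression is the case $B=1$. Let $\Psi_\Sigma$ be the functional of the population design $\Sigma^{1/2}\otimes B'$, and let $0<\delta<1/2$.

**Corollary 6.1.** *Let $\Sigma$ and $B$ be arbitrary, and let $n\ge C\{s\log(eP/s)+\log(1/\delta)\}$. With probability at least $1-\delta$, the realized design satisfies*
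$$
\frac{\Psi_\Sigma(s)}{8\sqrt n}\le a^*(s)\le\frac{16\,\Psi_\Sigma(2s)}{\sqrt n}.
$$

Now assume that $\Sigma$ and $BB'$ are invertible, and put
$$
V=\max_p(\Sigma^{-1})_{pp}\cdot\max_j\{(BB')^{-1}\}_{jj}.
$$
For standardized markers, the first factor is the largest variance inflation factor.

**Corollary 6.2.** *Let the errors be independent $N(0,\varsigma^2)$, and suppose that*
$$
n\ge C\Big\{s\log\frac{eP}s+\log\frac1\delta+\frac{\varsigma^2V}{a^2}\log\frac{PJ}\delta\Big\}.
$$
*Then, for each $\theta\in\Theta(s,a)$, the selector with $t=a/3$ recovers $S(\theta)$ with probability at least $1-\delta$. It uses neither $\Sigma$ nor $\varsigma$.*

The last term is the usual sufficient sample size for thresholding full least squares, a method that also needs $n\ge P$. Corollary 6.2 replaces that requirement by $n\gtrsim s\log(eP/s)$, however small the eigenvalues of $\Sigma$ are.

**Corollary 6.3.** *Consider a centered $P$-variate Gaussian law with precision matrix $\Omega$. Suppose that its graph has degree at most $s$, and that $|\Omega_{pq}|\ge\kappa\sqrt{\Omega_{pp}\Omega_{qq}}$ on every edge, with $s$ and $\kappa\in(0,1]$ known. The graph can be recovered with probability at least $1-\delta$ from*
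$$
n\ge C\{s\log(eP/s)+\kappa^{-2}\log(P/\delta)\}
$$
*independent observations.*

For this class, the bound of Misra et al. (2020) is of order $s\kappa^{-2}\log P$. Corollary 6.3 replaces the product of $s$ and $\kappa^{-2}$ by their sum. When $s\kappa^2\le1$, it has the order $\kappa^{-2}\log P$ of the lower bound of Wang et al. (2010).

## 7. Conclusion

For any fixed design with Gaussian errors, the oracle error and the competition index determine the signal needed for exact selection with sup-norm estimation, up to absolute constants and a doubling of the sparsity. The extremum weight attains this bound when it is paired with a suitable loss. No common coordinatewise penalty does so for all designs when it is paired with squared error.

Our results assume that inactive effects are exactly zero and that an upper bound on the sparsity is known. We do not know whether the factor $\log\log(16s)$ in Theorem 4.2, or the full logarithmic factor in Theorem 4.3, is necessary. It also remains to find the designs on which the optimal order can be reached in polynomial time.

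## Appendix A. Proofs

We use the following standard facts, with $z\sim N(0,I)$.

- **Concentration** (Boucheron et al., 2013). If $f$ is $\ell$-Lipschitz, then $\Pr\{f(z)>Ef(z)+x\}\le e^{-x^2/(2\ell^2)}$ and $\operatorname{Var}f(z)\le\ell^2$. For $J$ such functions, $E\max_jf_j\le\max_jEf_j+\ell\sqrt{2\log J}$.
- **Dudley's bound** (same reference). If finitely many vectors $g_p$ have norm at most $W$ and covering numbers $N(\epsilon)$, then $E\max_p|g_p'z|\le W+C\int_0^W\sqrt{\log N(\epsilon)}\,d\epsilon$.
- **Anderson's inequality** (Anderson, 1955). Translating a symmetric convex set does not increase its measure under a centered Gaussian law.
- **The I-MMSE formula** (Guo et al., 2005). If $y_u=\sqrt u\,\mu+z$, with $\mu$ square integrable and independent of $z$, then $\frac{d}{du}I(\mu;y_u)=\frac12E\|\mu-E(\mu\mid y_u)\|^2$.
- **Singular values** (Davidson and Szarek, 2001). For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt k+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$.

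### A.1. Preliminary lemmas

**Lemma A.1.** *Suppose that $K$ mean vectors lie within distance $R$ of a common point, and that each can be identified from one observation with $N(0,I)$ noise with probability at least $0.9$. Then $\sqrt{\log K}\le2R$.*

*Proof.* Let $K\ge2$, and draw the mean uniformly. The mutual information is at most the average Kullback–Leibler divergence from the Gaussian law centered at the common point, hence at most $R^2/2$. By Fano's inequality, it is at least $0.9\log K-0.326\ge0.4\log K$. ∎

**Lemma A.2.** *If $\Psi(k)<\infty$, then $\omega(k)\le\psi(k)/\sqrt{\log2}$.*

*Proof.* Let $|U|\le k$ and $A=(\mathbb X_U'\mathbb X_U)^{-1}\mathbb X_U'$. Let $g'$ be row $(p,j)$ of $A$. Since $g$ lies in the range of $\mathbb X_U$, the vector $v=Ag/\|g\|^2$ has $v_{pj}=1$ and $\|\mathbb Xv\|=1/\|g\|$. Hence $d(U\setminus\{p\},U)\le1/\|g\|$. For $S=U\setminus\{p\}$ and $r=1/\|g\|$, the count in (3) is therefore at least two. ∎

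*Proof of Lemma 3.1.* Write $S=S(b)$ and $S'=S(b')$. If $S=S'$, both vectors are within $t$ of $\hat\theta^S$ in sup-norm.

Otherwise, put $U=S\cup S'$ and $r=\max\{d(S,U),d(S',U)\}>0$. By symmetry, assume $r=d(S,U)$, so that $U\setminus S$ is nonempty. Monotonicity in $r$ and the triangle inequality give
$$
\|b'-b\|_{U,r}\le\|\hat\theta^U-b\|_{U,d(S,U)}+\|\hat\theta^U-b'\|_{U,d(S',U)}\le2t .
$$
Thus some $h$ supported in $U$ satisfies $\alpha+\|\mathbb Xh\|/r\le2t$, where $\alpha=\|b'-b-h\|_\infty$.

For $p\in U\setminus S$ we have $b_p=0$ and $\|b'_p\|_\infty\ge m(b')$, so $\|h_p\|_\infty\ge m(b')-\alpha$. By (2) and homogeneity, $\|\mathbb Xh\|\ge\{m(b')-\alpha\}r$. It follows that $m(b')\le2t$. ∎

### A.2. Proof of Theorem 4.1

*Upper bound.* Evaluate $\gamma,\psi,\omega$ at $2s$, and let $S=S(\theta)$. List the supersets of $S$ of size at most $2s$ as $U_1=S,U_2,\dots$, in nondecreasing order of $d_i=d(S,U_i)$. By (3), $\psi^2d_i^2\ge\log i$. We have
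$$
L(\theta)=\max_if_i(z),\qquad f_i(z)=\|\xi^{U_i}\|_{U_i,d_i}.
$$
By (4), $Ef_i\le\gamma$. Each $f_i$ is a seminorm of $z$. Moreover $\|\xi^{U}\|_\infty\le\omega\|z\|$ and $\|\mathbb X\xi^U\|\le\|z\|$. By (4) again, $f_i$ is Lipschitz with constant $\ell_i=\min(\omega,1/d_i)$.

Together with Lemma A.2, this gives $\psi^2/\ell_i^2\ge\log\max(i,2)$. Concentration now yields
$$
\Pr\{L(\theta)>t\}\le\sum_i\exp\Big\{-\frac{(4\psi+u\omega)^2}{2\ell_i^2}\Big\}
\le e^{-u^2/2}\Big(2^{-8}+\sum_{i\ge2}i^{-8}\Big)\le0.01e^{-u^2/2}.
$$

If $L(\theta)\le t$, then $\theta$ is feasible in (5), so $m(\hat\theta)\ge m(\theta)>2t$. Lemma 3.1 gives both conclusions. Taking $u=0$ and $t=\gamma+4\psi$ proves $a^*(s)\le8\Psi(2s)$.

*Lower bound through $\psi$.* If $\Psi(s)=\infty$, then $a_{\rm sel}(s)=\infty$, as noted in Section 3. Assume otherwise, and let $a>a_{\rm sel}(s)$.

Fix $S$ and $r$. For each $U$ counted in (3) with $k=s$, choose a minimizer $v^U$ in (2). Let $\theta^0$ have all its entries in $S$ equal to $H$, and vanish elsewhere. For large $H$, each vector $\theta^0+av^U$ lies in $\Theta(s,a)$ and has support $U$. Its mean is within $ar$ of $\mathbb X\theta^0$. Lemma A.1 gives
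$$
\psi(s)\le2a_{\rm sel}(s). \tag{9}
$$

*Lower bound through $\gamma$.* Let $a>a^*(s)$ and $|U|\le s$. Give the entries of $\theta$ in $U$ independent $N(H,\tau^2)$ priors, and set the others to zero. As $H\to\infty$, the prior probability of $\Theta(s,a)$ tends to one.

The posterior is Gaussian with covariance $D_\tau=(\mathbb X_U'\mathbb X_U+\tau^{-2}I)^{-1}$, whatever the value of $H$. Anderson's inequality therefore implies $\Pr\{\|N(0,D_\tau)\|_\infty\le a\}\ge0.9$. Letting $\tau\to\infty$ gives $\Pr(\|\xi^U\|_\infty\le a)\ge0.9$.

In particular, every entry of $\xi^U$ has standard deviation at most $a$. So $\|\xi^U\|_\infty$ is an $a$-Lipschitz function of $z$ with median at most $a$. A mean and a median differ by at most the standard deviation, whence $E\|\xi^U\|_\infty\le2a$. Combining this with (9) gives $\Psi(s)\le4a^*(s)$. ∎

### A.3. Proof of Theorem 4.2

The upper bound follows from Theorem 4.1. For the lower bound, let $a>a_{\rm sel}(s)$. In view of (9), it remains to bound $\gamma(s)$.

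Fix $U$ with $|U|\le s$, and fix $j\le J$. Let $A$ be as in Lemma A.2, and let $g_p'$ be its row $(p,j)$. By Lemma A.2 and (9), $\|g_p\|\le3a$.

Suppose that $T\subseteq U$ satisfies, for all distinct $p,q\in T$,
$$
\epsilon\le\|g_p-g_q\|\le4\epsilon,\qquad \big|\|g_p\|^2-\|g_q\|^2\big|\le\epsilon^2/2. \tag{10}
$$
Put $\lambda=4a/\epsilon^2$. Define $\theta^0_p=-\lambda(Ag_p)_p$ for $p\in T$. Let the entries of $\theta^0$ in $U\setminus T$ be very large, and let those outside $U$ vanish. For $q\in T$, set $\theta^q=\theta^0+\lambda Ag_q$.

Group $q$ of $\theta^q$ is zero. For $p\in T\setminus\{q\}$,
$$
\theta^q_{pj}=\lambda g_p'(g_q-g_p)=\frac\lambda2\big(\|g_q\|^2-\|g_p\|^2-\|g_p-g_q\|^2\big)\le-a .
$$
So $\theta^q$ lies in $\Theta(s,a)$ and has support $U\setminus\{q\}$. Its mean is $\mathbb X\theta^0+\lambda g_q$, and these means are within $16a/\epsilon$ of one another. Lemma A.1 gives $\log|T|\le Ca^2/\epsilon^2$.

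By binning the squared norms, any $\epsilon$-separated subset of $\{g_p\}$ inside a ball of radius $2\epsilon$ splits into at most $1+18a^2/\epsilon^2$ sets satisfying (10). The covering numbers of $\{g_p\}$ therefore obey
$$
\log N(\epsilon)\le\log N(2\epsilon)+Ca^2/\epsilon^2 .
$$
Iterating gives $\log N(\epsilon)\le Ca^2/\epsilon^2$. Also $N(\epsilon)\le s$. Dudley's bound yields
$$
E\max_p|g_p'z|\le3a+C\int_0^{3a}\min\Big(\sqrt{\log s},\frac a\epsilon\Big)d\epsilon\le Ca\log\log(16s).
$$
By concentration, maximizing over $j$ adds at most $3a\sqrt{2\log J}$. ∎

### A.4. Proof of Theorem 4.3

The lower bound follows from Lemma A.1, applied to $a$ times the points of the sets $\mathbb X\Theta_S$ nearest to $x$.

For the upper bound, assume $\phi=\phi(s)<\infty$. The sets $\mathbb X\Theta_S$ are then disjoint, so $\mathbb X_U$ has full column rank for $|U|\le s$. The construction before (9), with $a=1$, shows that $\psi(s)\le\phi$. Thus $\omega(s)\le C\phi$ by Lemma A.2.

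*Reduction to convex hypotheses.* Draw an independent $z'\sim N(0,I)$. The vectors $y^\pm=y\pm z'$ are independent, with covariance $2I$. For each $S$, compute least squares on $S$ from $y^+$. Let $j_p$ and $e_p\in\{-1,1\}$ be the location and sign of the extremum of its group $p$. The set
$$
K_S=\{v:\ S(v)=S,\ e_pv_{pj_p}\ge1\text{ for all }p\in S\}
$$
is a convex subset of $\Theta_S$.

Let $\theta\in\Theta(s,a)$ with $a\ge C\phi\sqrt{\log(2sJ)}$. With probability at least $0.95$, the least squares error on $S(\theta)$ is at most $a/4$ in sup-norm. In that case $v=2\theta/a$ lies in $K_{S(\theta)}$.

Condition on $y^+$. The vector $y^-/\sqrt2$ has the law of $y_u=\sqrt u\,\mathbb Xv+z$, with $u=a^2/8$. It suffices to identify $S$ from $y_u$ with error probability at most $0.05$, uniformly over $S$ and $v\in K_S$.

*Entropy decay.* Take any finitely supported prior on such pairs $(S,v)$. Put $\mu=\mathbb Xv$, $x=E(\mu\mid y_u)$ and $h(u)=H(S\mid y_u)$. We have
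$$
I(S;y_u)=I(\mu;y_u)-I(\mu;y_u\mid S).
$$
The I-MMSE formula and the Pythagorean identity for conditional expectations give
$$
-h'(u)=\tfrac12E\|E(\mu\mid y_u,S)-x\|^2\ge\tfrac12E\operatorname{dist}(x,\mathbb X\Theta_S)^2 .
$$
The inequality holds because convexity places $E(\mu\mid y_u,S)$ in $\mathbb XK_S$.

Rank the supports by the distance of $\mathbb X\Theta_S$ from $x$, and let $R$ be the rank of the true support. By the definition of $\phi$, $\log R\le\phi^2\operatorname{dist}(x,\mathbb X\Theta_S)^2$. Entropy is at most the cross-entropy against weights proportional to $R^{-8}$. Hence
$$
h(u)\le8E\log R+\log\sum_{i\ge1}i^{-8}\le-16\phi^2h'(u)+0.005 .
$$
Since $h(0)\le s\log(1+P)$, it follows that
$$
h(u)\le0.005+s\log(1+P)\,e^{-u/(16\phi^2)}.
$$
This is at most $0.05$ once $u\ge16\phi^2\log\{25s\log(1+P)\}$.

The Bayes error is at most $h(u)$, because $1-\max_iq_i\le H(q)$ for every probability vector $q$. The randomized rules form a convex, weak-star compact set, on which each error probability is continuous and affine. The minimax theorem (Sion, 1958) therefore gives a single rule with error at most $0.05$ at every $(S,v)$. ∎

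### A.5. Proof of Theorem 5.1

*The design.* Put $a=M^{1/4}/100$ and $\eta=1/(2a)$. Index the coordinates by $M$ pairs $(i,\bar i)$ and two extra labels $+$ and $-$. Set
$$
g_i=1,\qquad g_{\bar i}=1+\eta,\qquad g_\pm=\pm3 .
$$
Let $\mathbb X=G^{1/2}$, where $G=(I+gg')^{-1}$. The full least squares estimator is $u=\theta+\xi$. Here $\xi=\zeta+\zeta_0g$, and $\zeta_0$ and the entries of $\zeta$ are independent standard normal variables. The entries of $\xi$ have variance at most $10$, so thresholding $u$ proves part 1.

For part 2, let $\theta^1$ equal $ag$ on the pairs and zero at $\pm$. Suppose that the rule succeeds with probability at least $0.9$ at both $0$ and $\theta^1$. Then $\rho(0)$ is finite, and we may take $\rho(0)=0$. Subtracting from (8) its value at zero leaves
$$
Q_u(b)=\tfrac12b'Gb+\sum_p\rho(b_p)-u'Gb .
$$
The set $\mathcal C$ of $u$ for which zero is a minimizer is an intersection of closed half-spaces. Its boundary has measure zero, and in its interior zero is the only minimizer.

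*A small perturbation of the noise.* Let $D_i=\zeta_i-\zeta_{\bar i}\sim N(0,2)$ and $f(D)=(D-1)_+$. Define
$$
h_i=f(D_i),\qquad h_{\bar i}=-f(D_i),\qquad h_\pm=0,\qquad \epsilon=0.1/\sqrt M .
$$
Adding $\epsilon h$ to $\zeta$ keeps the pair sums and maps each $D_i$ to $D_i+2\epsilon f(D_i)$. By a change of variables, the Kullback–Leibler divergence of the new law of $D_i$ from the old one is
$$
E\{\epsilon Df(D)+\epsilon^2f(D)^2-\log(1+2\epsilon f'(D))\}\le2\epsilon^2 .
$$
Here we used $E\{Df(D)\}=2Ef'(D)$ and $\log(1+x)\ge x-x^2/2$. By Pinsker's inequality, the laws of $\xi+\epsilon h$ and $\xi$ are within $0.1$ in total variation.

Since $Ef(D)>0.19$, for large $M$ the following events occur together with probability at least $0.6-o(1)$:

1. at $u=\theta^1+\xi$, some minimizer $b$ has the support of $\theta^1$;
2. $\xi$ is interior to $\mathcal C$, and $\xi+\epsilon h\in\mathcal C$;
3. $|\zeta_1|,|\zeta_+|,|\zeta_-|\le a/10$, and $\sum_if(D_i)\ge M/10$.

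We derive a contradiction on their intersection.

*Monotonicity.* We have
$$
(u-b)'G(u-b)=\min_\mu\{\|u-b-\mu g\|^2+\mu^2\}.
$$
Take the minimizing $\mu$ and put $x=u-\mu g$. Each $b_p$ minimizes $\frac12(x_p-\cdot)^2+\rho(\cdot)$. Adding the optimality inequalities for two coordinates shows that $x_p>x_q$ implies $b_p\ge b_q$.

With $\nu=\zeta_0-\mu$, we have $x_\pm=\zeta_\pm\pm3\nu$, and $x_p=\zeta_p+(a+\nu)g_p$ on the pairs. Since $b_+=b_-=0\ne b_1$, the number $x_1$ is not strictly between $x_+$ and $x_-$. Therefore
$$
3|\nu|-a/10\le|x_1|\le a+|\nu|+a/10,
$$
which gives $|\nu|\le a$. Consequently $x_i-x_{\bar i}=D_i-(a+\nu)\eta\ge D_i-1$. So $b_i\ge b_{\bar i}$ whenever $f(D_i)>0$.

*The contradiction.* Put $\beta=g'b/(1+\|g\|^2)$. Then $Gb=b-\beta g$ and $g'Gb=\beta$. As $b_\pm=0$, we obtain $(\theta^1)'Gb=19a\beta$. By events 1 and 2,
$$
Q_{\theta^1+\xi}(b)\le0,\qquad Q_\xi(b)>0,\qquad Q_{\xi+\epsilon h}(b)\ge0 .
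$$
The first two inequalities give $\beta>0$. The first and third give
$$
19a\beta\ge\epsilon h'Gb=\epsilon\sum_if(D_i)(b_i-b_{\bar i}+\beta\eta)\ge\epsilon\beta\eta M/10 .
$$
Hence $a^2\ge\sqrt M/3800$, which contradicts $a^2=\sqrt M/10^4$. ∎

### A.6. Proofs of the corollaries

*Corollary 6.1.* Apply the singular value bound to the image under $\Sigma^{1/2}$ of each coordinate subspace of dimension $\min(2s,P)$. There are at most $(eP/s)^{2s}$ such subspaces. With probability at least $1-\delta$,
$$
\tfrac12\|\Sigma^{1/2}v\|\le n^{-1/2}\|Xv\|\le2\|\Sigma^{1/2}v\|\quad\text{for all $2s$-sparse }v\in\mathbb R^P. \tag{11}
$$
Summing squares over time points gives the same comparison between $X\otimes B'$ and $\Sigma^{1/2}\otimes B'$, for vectors with at most $2s$ active groups.

After scaling by $\sqrt n$, the distances (2) therefore agree within a factor of two. The covariance matrices of $\xi^U$ agree within a factor of four in the positive semidefinite order. By Jensen's inequality, centered Gaussian vectors with ordered covariances have ordered expected norms. So for $k\le2s$, each of $\sqrt n\,\gamma(k)$, $\sqrt n\,\psi(k)$ and $\sqrt n\,\omega(k)$ is within a factor of two of its population value. Now apply (6). ∎

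*Corollary 6.2.* By scaling, assume $\varsigma=1$. Under the population design, every entry of the full least squares estimator has variance at most $V$. Thresholding it shows that the population threshold $a^*$ is at most $C\sqrt{V\log(2PJ)}$ at every sparsity. The lower bound in (6) then gives
$$
\Psi_\Sigma(2s)\le C\sqrt{V\log(2PJ)}.
$$
Removing regressors does not increase least squares variances, so the population value of $\omega(2s)$ is at most $\sqrt V$.

Take $u=\sqrt{2\log(1/\delta)}$, and use (11) with failure probability $\delta/2$. On that event,
$$
\gamma(2s)+4\psi(2s)+u\,\omega(2s)\le C\sqrt{V\log(PJ/\delta)/n}\le a/3 .
$$
Apply Theorem 4.1 conditionally on $X$. ∎

*Corollary 6.3.* Split the sample in half. Following Misra et al. (2020), use the first half to compute $\hat v_p$, the smallest mean squared residual in a regression of variable $p$ on at most $s$ others. The population value of this minimum is $1/\Omega_{pp}$. By (11), with probability at least $1-\delta/2$, we have $\hat v_p\Omega_{pp}\in[1/4,4]$ for all $p$.

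In the second half, divide variable $p$ by $\sqrt{\hat v_p}$. The graph and the partial correlations are unchanged, and the diagonal entries of the precision matrix now lie in $[1/4,4]$. Regress any one variable on the rest. The nonzero coefficients correspond to its neighbors and have magnitude at least $\kappa/4$. The error variance is at most $4$. The precision matrix of the regressors is a Schur complement, so $V\le4$.

Apply Corollary 6.2 to each of the $P$ regressions, with $B=1$, $a=\kappa/4$ and failure probability $\delta/(2P)$. ∎
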